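# The optimal shift of Shifted CholeskyQR for sparse block matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the shift of Shifted CholeskyQR can be for a sparse $X\in\mathbb R^{m\times n}$, when updates are applied one at a time with unit roundoff $\mathbf u$. Suppose that every row and column has a bounded number of nonzeros, and let $w\ge1$ be the treewidth of the graph of $X^\top X$. If $w^{3/2}\mathbf u$ is small, then after a suitable column ordering a shift of order $w^{3/2}\mathbf u\|X\|_2^2$ prevents breakdown, whatever the size of $X$. Our main result is a converse that holds pattern by pattern. Take any such pattern made of dense $b\times b$ blocks, with $b\ge2$ and $w$ large, and any column ordering (keeping blocks together if $b=2$). If $\mathbf u\le n^{-C}$ for an absolute constant $C$, there is a matrix with this pattern on which round-to-nearest arithmetic breaks down for every shift up to $w^{3/2}\mathbf u\|X\|_2^2/\operatorname{polylog}w$. For these patterns, treewidth therefore determines the optimal shift up to a polylogarithmic factor. The block assumption cannot simply be dropped: with two nonzeros per row, a shift of order $w\mathbf u\|X\|_2^2$ suffices.

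## 1 Introduction

CholeskyQR obtains a QR factorization of $X\in\mathbb R^{m\times n}$, $m\ge n$, from the Cholesky factor of $X^\top X$. If $X$ is ill-conditioned, rounding errors can produce a nonpositive pivot. A diagonal shift prevents this, but a larger shift leaves a more ill-conditioned basis for the following steps. One therefore wants the smallest safe shift.

### 1.1 Summary of Shifted CholeskyQR and its shifts

We use binary floating-point arithmetic with unit roundoff $\mathbf u$, rounding to nearest with ties to even, and no overflow or underflow. We write $x_i^\top$ and $y_l^\top$ for the rows of $X$ and $Y$. A lower bound concerns a definite sequence of operations, so we fix the standard one.

**Algorithm 1.** $[W,Y]=\mathrm{SCholeskyQR}(X)$ with shift $s$.

1. Set $A=0$. For $i=1,\dots,m$, set $A=fl(A+fl(x_ix_i^\top))$.
2. Set $A=fl(A+sI)$.
3. For $l=1,\dots,n$: if $a_{ll}\le0$, report **breakdown**. Otherwise, for $i,j>l$, set
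$$y_{ll}=fl(\sqrt{a_{ll}}),\qquad y_{lj}=fl(a_{lj}/y_{ll}),\qquad a_{ij}=fl(a_{ij}-fl(y_{li}y_{lj})),$$
and then set row and column $l$ of $A$ to zero.
4. Solve $WY=X$ by substitution, subtracting one term at a time.

We denote by $A^{(l)}$ the matrix $A$ after $l$ steps of line 3. CholeskyQR2 consists of two unshifted passes [19]. SCholeskyQR3 computes $[Q,Z]=\mathrm{CholeskyQR2}(W)$ after Algorithm 1 and returns $Q$ and $R=ZY$ [8].

Put $\nu=(mn+n(n+1))\mathbf u$. Fukaya et al. [8] take $s=11\nu\|X\|_2^2$. Fan, Guan and Qiao [7] replace $\|X\|_2$ by the largest column norm. For a sparse $X$ with $k$ nonzeros of modulus at most $c$, Guan and Fan [9] propose
$$s=11(m+n+1)\mathbf u\,kc^2.$$
Probabilistic, mixed-precision and matrix-free versions are analyzed in [10], [14] and [1].

### 1.2 New considerations

All three shifts have order $n^2\mathbf u\|X\|_2^2$ even for a tridiagonal $X$. This leaves open the question behind [9]: how far does sparsity reduce the shift, and which feature of the pattern decides this?

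The closest earlier results concern Cholesky factorization itself. Wilkinson [17] showed that it succeeds on a positive definite $A$ if $20n^{3/2}\kappa_2(A)\mathbf u\le1$. Rump [15] uses an entrywise error bound that counts only nonzero products. Both give sufficient conditions. We know of no earlier result showing that a prescribed sparsity pattern requires a large shift under every ordering.

### 1.3 Contributions of this work

**Definition 1.1 (Patterns).** A *pattern* $\mathcal P$ is a set of positions in an $m\times n$ matrix, and $X$ *has pattern* $\mathcal P$ if it vanishes outside $\mathcal P$. The pattern is *$d$-sparse* if each row and column contains at most $d$ positions. It is a *$b\times b$ block pattern* if it arises from another pattern by replacing each position with a full $b\times b$ block. The *column graph* joins two columns when they share a row, and $w$ denotes its treewidth.

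Thus $w+1$ is the minimum, over all column orderings, of the largest number of positions in a row of the Cholesky factor. Block patterns occur in discretizations with several coupled unknowns per node, and in complex problems written in real form.

**Definition 1.2 (The parameter $\omega$).** Fix a column ordering. Let $I_i$ be the set of columns in row $i$ of $\mathcal P$. Let $J_l$ be the pattern of row $l$ of $Y$. It consists of $l$ and all $j>l$ joined to $l$ by a path in the column graph whose interior vertices precede $l$. Put
$$\omega=1+\max_j\Big(\sum_{i:\,j\in I_i}\sqrt{|I_i|}+\sum_{l:\,j\in J_l}\sqrt{|J_l|}\Big).$$

A symbolic factorization gives $\omega$.

#### 1.3.1 A sufficient shift

**Theorem 1.3 (Rounding error analysis for a given pattern).** Let $X\ne0$ have pattern $\mathcal P$. Suppose that $\omega\mathbf u\le1/1100$ and
$$s=11\,\omega\mathbf u\mu^2\quad\text{for some }\mu\ge\|X\|_2.$$
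Then Algorithm 1 does not break down, and
$$\|Y^\top Y-X^\top X-sI\|_2\le3.1\,\omega\mathbf u\mu^2.\tag{1}$$
If also $\nu\le1/128$ and
$$\frac{\mu}{\sigma_{\min}(X)}\le\frac1{60\sqrt{\omega\mathbf u\nu}},\tag{2}$$
then SCholeskyQR3 runs to completion, with
$$\|WY-X\|_F\le2.2\min(n,\omega)\sqrt n\,\mathbf u\mu,\qquad \|Q^\top Q-I\|_F\le6\nu.$$

**Theorem 1.4 (A choice of the ordering).** Every $d$-sparse pattern has a column ordering with
$$\omega\le41d^5(w+1)^{3/2}.$$
For a block pattern, this ordering can keep the columns of each block consecutive.

#### 1.3.2 A necessary shift

For $b\ge3$, call every column ordering of a $b\times b$ block pattern *admissible*. For $b=2$, call an ordering admissible if the two columns of each block are consecutive. The next theorem is our main result.

**Theorem 1.5 (Breakdown for every block pattern and admissible ordering).** There is an absolute constant $C_0$ with the following property. Let $\mathcal P$ be a $b\times b$ block pattern, $b\ge2$, with at most $d$ positions per row. Fix any row ordering and any admissible column ordering. Suppose that
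$$w_0:=\frac{w+1}{d}\ge C_0,\qquad \mathbf u\le n^{-C_0}.\tag{3}$$
Then there is a floating-point matrix $X\neq0$ with pattern $\mathcal P$ on which Algorithm 1 breaks down for every shift
$$0\le s\le\frac{w_0^{3/2}}{(\log w_0)^{C_0}}\,\mathbf u\|X\|_2^2.\tag{4}$$
The same shifts give breakdown on $\binom{X}{\tau I}$ for every floating-point $\tau\in[\sqrt{\mathbf u}/2,\sqrt{\mathbf u}]$. This matrix has full rank and condition number at most $8\mathbf u^{-1/2}$.

Let $\sigma_*(\mathcal P)$ be the infimum of all $\sigma$ such that, under some admissible ordering, no $X\ne0$ with pattern $\mathcal P$ and no shift $s\ge\sigma\mathbf u\|X\|_2^2$ lead to breakdown. The three theorems give the following.

**Corollary 1.6 (The optimal shift).** For every $d$-sparse $b\times b$ block pattern with $b\ge2$ that satisfies (3),
$$\frac{w_0^{3/2}}{2(\log w_0)^{C_0}}\le\sigma_*(\mathcal P)\le451d^5(w+1)^{3/2}.$$

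Here $\omega\mathbf u\le1/1100$ follows from (3), because $d\le n$ and so $\omega\le3n^{3/2}$.

**Table 1.** Orders of magnitude for bounded $d$, with $m$ and the number of nonzeros of order $n$. We take $\mu=\|X\|_2$ and the ordering of Theorem 1.4. For block patterns satisfying (3), the last three shifts are optimal up to polylogarithmic factors.

| Shift | Pattern | $w$ | $s/(\mathbf u\Vert X\Vert_2^2)$ | Guaranteed range of $\kappa_2(X)$ |
|---|---|---|---|---|
| [7], [8], [9] | any | any | $n^2$ | $1/(n^2\mathbf u)$ |
| Theorem 1.3 | fixed bandwidth | $1$ | $1$ | $1/(n\mathbf u)$ |
| Theorem 1.3 | square grid | $n^{1/2}$ | $n^{3/4}$ | $1/(n^{11/8}\mathbf u)$ |
| Theorem 1.3 | cubic grid | $n^{2/3}$ | $n$ | $1/(n^{3/2}\mathbf u)$ |
| Theorem 1.3 | expander | $n$ | $n^{3/2}$ | $1/(n^{7/4}\mathbf u)$ |

The number of nonzeros does not distinguish these cases. A dense square pattern has $\omega\le1+2n^{3/2}$, so a pattern with $O(n)$ nonzeros can require almost as large a shift as a dense one.

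The last theorem shows that Theorem 1.5 is false for $b=1$.

**Theorem 1.7 (Two nonzeros per row).** Suppose that each row of $\mathcal P$ has at most two positions. Define $\omega_0$ as $\omega$ with every square root replaced by $1$, and assume $\omega_0\mathbf u\le1/1600$. If $X\ne0$ has pattern $\mathcal P$ and $s=16\omega_0\mathbf u\mu^2$ with $\mu\ge\|X\|_2$, then Algorithm 1 does not break down. If $\mathcal P$ is also $d$-sparse, the ordering of Theorem 1.4 gives $\omega_0\le11d^4(w+1)$.

**Remark 1.** Theorem 1.5 concerns the actual rounded computation, with no freedom to choose the rounding errors. It is asymptotic: $C_0$ is large, and we do not obtain examples of practical size in double precision. It does not cover implementations that sum groups of updates before applying them.

### 1.4 Outline of this work

Section 2 collects the known results that we use. Section 3 proves three lemmas and then the four theorems. Section 4 concludes.

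## 2 Some lemmas regarding rounding errors and graphs

Rounding is monotone and satisfies $|fl(z)-z|\le\mathbf u\min(|z|,|fl(z)|)$. The spacing of floating-point numbers gives two further facts.

- **(R1)** If $a$ is a floating-point number and $|z|<\mathbf u|a|/2$, then $fl(a-z)=a$.
- **(R2)** If $\Delta$ is a multiple of $4\mathbf u$ and $z,z+\Delta\in[1,2]$, then $fl(z+\Delta)=fl(z)+\Delta$.

**Lemma 2.1 (Cholesky factorization [12, Theorem 10.3]).** If line 3 runs to completion on a symmetric $A$, then
$$|Y^\top Y-A|\le\frac{(n+1)\mathbf u}{1-(n+1)\mathbf u}\,|Y|^\top|Y|.$$

**Lemma 2.2 (CholeskyQR2 [19]).** If $8\kappa_2(W)\sqrt\nu\le1$, then CholeskyQR2 runs to completion on $W$, and $\|Q^\top Q-I\|_F\le6\nu$.

**Lemma 2.3 (Tree-partitions [6, 18]).** Let a graph have treewidth at most $w$ and degrees at most $\Delta$, where $\Delta\ge1$. Its vertices can be partitioned into bags of size at most $9(w+1)\Delta$, indexed by a forest, so that every edge lies in one bag or joins adjacent bags.

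Disjoint paths always means vertex-disjoint paths. A vertex set is *well-linked* if any two of its subsets of equal size $j$, possibly overlapping, are joined by $j$ disjoint paths.

**Lemma 2.4 (Path-of-sets systems [4, Theorem 3.5]).** There are constants $c_1,c_2$ with the following property. Let $h,\ell>2$, and let the treewidth $t$ of a graph satisfy $t/\log^{c_1}t>c_2h\ell^{48}$. Then the graph has disjoint vertex sets $\mathcal S_1,\dots,\mathcal S_\ell$, called clusters, with disjoint $h$-element subsets $\mathcal A_i,\mathcal B_i\subset\mathcal S_i$, such that:

1. Within $\mathcal S_i$, each of $\mathcal A_i$ and $\mathcal B_i$ is well-linked, and the two are joined by $h$ disjoint paths.
2. For $i<\ell$, there are $h$ connecting paths from $\mathcal B_i$ to $\mathcal A_{i+1}$. All connecting paths are disjoint, and their interiors avoid the clusters.

A multigraph is an *$\alpha$-expander* if at least $\alpha|D|$ edges leave every set $D$ containing at most half of the vertices.

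**Lemma 2.5 (Expanders).** There are constants $c_0\in(0,1)$ and $c_3$ with the following properties.

(a) [13] For even $h$ there is $r=O(\log^2h)$ as follows. Suppose that, for each of $r$ rounds and each bisection of $h$ vertices, a perfect matching across the bisection is prescribed. Then one can choose a bisection in each round so that the $r$ matchings together form a $c_0$-expander.

(b) [5, Claim 2.3] After deleting $e$ edges from a simple $\alpha$-expander on $h$ vertices, there remains an $\alpha/4$-expander on at least $h-4e/\alpha$ vertices.

(c) [5, Theorem 1.1] Let $0<\alpha<1$. A simple $\alpha$-expander on $h$ vertices with degrees at most $r$ contains as a minor every graph whose vertices and edges number at most $h(\alpha/r)^{c_3}/(c_3\log h)$.

## 3 Proof of Theorem 1.3–Theorem 1.7

The upper bound applies Wilkinson's step-by-step argument [17] on the index sets $I_i$ and $J_l$. For the lower bound, we place a Hadamard transform inside the given pattern. Its elimination fills a block of order $q\approx w_0$ with entries of size about $q^{-1/2}$. We then apply about $q$ updates to that block, each small enough to be lost in rounding. The lost updates add up to a matrix of norm about $q^{3/2}\mathbf u$.

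### 3.1 Lemmas to prove Theorem 1.3–Theorem 1.7

**Lemma 3.1 (Estimating the error of one step).** Let $\mathbf u\le10^{-3}$. A step of line 1 replaces $A$ by $A+vv^\top+E$ with $v=x_i$. A step of line 3 replaces $A$ by $A-vv^\top+E$ with $v=y_l$. Put $D=I_i$ or $D=J_l$, respectively. Then $E$ is symmetric, vanishes outside $D\times D$, and satisfies
$$\|E\|_F\le\mathbf u\sqrt{|D|}\,\|A\|_2+2.001\,\mathbf u\|v\|_2^2.$$

*Proof.* Adding or subtracting zero is exact, which gives the support of $E$. On $D\times D$, including the pivot row and column, we have $|E|\le\mathbf u|A|+(2\mathbf u+\mathbf u^2)|v||v|^\top$. The $D\times D$ submatrix of $A$ has Frobenius norm at most $\sqrt{|D|}\,\|A\|_2$. ∎

A *network* is a bipartite graph, with parts called rows and columns, such that all degrees are 1, 2 or 3, every component has a leaf, and all leaves are rows. An *odd subdivision* replaces edges by paths of odd length, and is again a network. We regard $\mathcal P$ as a bipartite graph on its rows and columns. For block columns, write $v\prec v'$ if the second column of $v$ precedes the second column of $v'$ in the given ordering.

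**Lemma 3.2 (Placing a network under a given ordering).** There is a constant $C_1$ with the following property. Let $\mathcal P$ be a $b\times b$ block pattern, $b\ge2$, with at most $d$ positions per row and $w_0=(w+1)/d\ge C_1$. Let $\mathcal N$ be a network with at most $w_0/\log^{C_1}w_0$ vertices, whose leaves are listed in $z$ pairs. Then there are block columns $v_1\prec\dots\prec v_z$ and a copy in $\mathcal P$ of an odd subdivision of $\mathcal N$, sending rows to rows and columns to columns, such that:

1. Every column of the copy is one of the first two columns of a block $v\prec v_1$.
2. Both leaves of the $i$-th pair are rows of $\mathcal P$ that meet the block column $v_i$.

*Proof.* Let $G$ be the bipartite graph of block rows and block columns. In a tree decomposition of $G$, replace each block column by its columns, and each block row by the columns that it meets. This gives a tree decomposition of the column graph, with bags at most $d$ times larger. Hence $G$ has treewidth at least $w_0-1$.

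*Step 1: two expanders.* The combination of Lemmas 2.4 and 2.5(a) in this step follows [3, 11]. Apply Lemma 2.4 with an even $h\ge w_0/\operatorname{polylog}w_0$ and $\ell=4r$, where $r$ comes from Lemma 2.5(a). Put $T=\mathcal A_{2r+1}$. Let $G^+$ consist of the last $2r$ clusters and the connecting paths between them. Let $G^-$ consist of the other clusters and connecting paths. The two graphs meet exactly in $T$. The set $T$ is well-linked in $G^+$, and also in $G^-$ through the connecting paths to $\mathcal B_{2r}$.

In each of $G^\pm$, take $h$ disjoint paths that start in $T$ and pass through all its clusters in turn. Call them *rails*. Use the 2nd, 4th, ..., $2r$-th clusters visited as the rounds of Lemma 2.5(a). In such a cluster, the vertices where the rails enter form a well-linked set, so any bisection of them is matched by disjoint paths within the cluster. Call the chosen paths *rungs*. On each side we obtain the following.

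- The rails, as vertices, and the rungs, as edges, form a $c_0$-expander of degree $r$.
- The rungs are disjoint and avoid $T$, although they may cross rails.
- If $a$ is an end of a rung, its predecessor $a^-$ on its rail lies neither in $T$ nor on a rung.
- The rungs of one round extend along the rails to disjoint paths ending in $T$.

*Step 2: choosing the late columns.* A *separation* $(U,V)$ of a graph is a cover of its vertices with no edge between $U\setminus V$ and $V\setminus U$. Its order is $|U\cap V|$. For a set $L$ of block columns, let $\rho^\pm(L)$ be the least order of a separation of $G^\pm$ such that
$$L\cap V(G^\pm)\subset U,\qquad |T\cap U|\le|U\cap V|.$$
We have $\rho^\pm(\emptyset)=0$. Adding one vertex to $L$ raises $\rho^\pm$ by at most one, since that vertex can be added to $U$.

A path that meets $L$ and ends in $T$ either meets $U\cap V$ or ends in $T\cap U$. Therefore:

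$(*)$ In any family of disjoint paths of $G^\pm$ ending in $T$, at most $2\rho^\pm(L)$ paths meet $L$.

If $L$ contains all block columns, then $(*)$ applied to the rails gives $\rho^\pm(L)\ge h/2\ge z$. So some final segment $L$ of the order $\prec$ has $\max(\rho^-(L),\rho^+(L))=z$. We use only properties shared by the two sides, so we may assume $\rho^-(L)=z\ge\rho^+(L)$. Let $(U,V)$ attain $\rho^-(L)$.

Every $z$-element set $T'\subset T\setminus U$ is joined to $L$ by $z$ disjoint paths in $G^-$. Otherwise Menger's theorem gives a separation $(U',V')$ of order less than $z$, with $L\cap V(G^-)\subset U'$ and $T'\subset V'$. Since $T$ is well-linked and $|T\cap V'|\ge z$, we get $|T\cap U'|\le|U'\cap V'|$. This contradicts $\rho^-(L)=z$.

Each of the $z$ paths meets $U\cap V$ exactly once. It lies in $U$ up to that vertex and outside $U$ afterwards. Given a second such set $T''$, we may therefore use the same initial parts for the paths to $T'$ and to $T''$. After shortening these parts, both families start at the same vertices $v_1\prec\dots\prec v_z$ of $L$ and contain no other vertex of $L$.

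*Step 3: finding the network.* In $G^+$, discard the rails that meet $L$ or start in $U$. By $(*)$ there are at most $3z$ of them. Discard the rungs that meet $L$ or end on a discarded rail. There are at most $5zr$ of these.

The simple graph underlying the expander of Step 1 is a $c_0/r$-expander. By Lemma 2.5(b), the retained rails and rungs contain a $c_0/(4r)$-expander on at least $h-20zr^2/c_0\ge h/2$ vertices, provided $C_1$ is large.

Subdivide every edge of $\mathcal N$ twice. Identify its $2z$ leaves with the outputs of a Beneš network [2]. This is a graph of size $O(z\log(2z))$ with $2z$ inputs and $2z$ outputs, in which every bijection from inputs to outputs is realized by disjoint paths. For large $C_1$, Lemma 2.5(c) shows that the combined graph is a minor of the retained expander.

Choose one rail from the branch set of each input. Split the starting vertices of these $2z$ rails into $z$-element sets $T'$ and $T''$, and take the two families of paths from Step 2.

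Each vertex $a$ of $G$ has two copies $a_1,a_2$ in $\mathcal P$: two rows of the block row, or the first two columns of the block column. Any copies of adjacent vertices are adjacent. Form a subgraph $\mathcal F$ of $\mathcal P$ from the following paths:

- the first copies of the paths to $T'$ and the second copies of the paths to $T''$, without their initial vertices $v_i$;
- the first copies of the retained rails, without their vertices in $T$;
- the second copies of the retained rungs.

These paths are pairwise disjoint. Join each path of the first kind by an edge to the rail that continues it. Join each rung end $a_2$ to $a^-_1$.

The degrees of $\mathcal F$ are at most 3, and only the vertices $a^-_1$ can have degree 3. Each $v_i$ is adjacent to two leaves of $\mathcal F$ that begin paths of the first kind, and these leaves are rows. Route the Beneš network so that they are led to the $i$-th pair of leaves of $\mathcal N$. A minor with degrees at most 3 yields a subdivision, by taking a path or a three-legged tree in each branch set. Hence $\mathcal F$ contains a subdivision of the twice subdivided $\mathcal N$, with the prescribed leaves.

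*Step 4: correcting the types.* A degree-3 vertex $a^-_1$ of this subdivision may be a row where $\mathcal N$ has a column, or conversely. In that case, replace the edge $a_2a^-_1$ by the path $a_2,a^-_2,a_1$. The vertex $a^-_2$ was unused. The branching moves to $a_1$, which has the opposite type. Only one of the three incident paths becomes shorter, and it loses one edge.

Now all vertices of degree 1 or 3 have the correct type. Each path between them therefore has the same parity as in $\mathcal N$. It is at least as long, because of the double subdivision. So we have an odd subdivision of $\mathcal N$. None of its columns belongs to a block in $L$, which proves property 1. ∎

From now on, $O^*(a)$ denotes a scalar or matrix of norm at most $n^Ca$, with $C$ an absolute constant.

A *circuit* is an acyclic orientation of a network with the following properties.

- Each column has at most one incoming arc. Columns with none are the *inputs*.
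- Each leaf has an incoming arc and is an *output*. Every other row has exactly one outgoing arc and is a *gate*.
- Arcs entering rows carry weights in $[-1,1]$.
- There is at most one directed path from any vertex to any other.

Each row forms the weighted sum of the values of its incoming columns, and a gate passes this sum to its outgoing column. The circuit *computes* the matrix $Z$ that maps input values to output values. An odd subdivision only inserts gates of weight 1, so it computes the same $Z$.

The next lemma is a version of the method of weighting for equality constraints [16].

**Lemma 3.3 (Eliminating a circuit).** Let a circuit with at most $n$ columns compute a matrix $Z$ of full column rank with $\sigma_{\min}(Z)\ge1/n$. Define $X_0$ on its rows and columns as follows. A gate row contains the weights of its incoming arcs, and $-1$ in its outgoing column. An output row contains $\eta$ times its weight. Suppose that $0<\eta\le n^{-C}$ for a large enough constant $C$. Then $\sigma_{\min}(X_0)^{-1}=O^*(\eta^{-1})$. Moreover, the orthogonal projector $\Pi$ onto $\operatorname{range}(X_0)^\perp$, restricted to the outputs, equals
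$$I-Z(Z^\top Z)^{-1}Z^\top+O^*(\eta).$$

*Proof.* Let $\Lambda$ be the square matrix whose rows are the unit vectors of the inputs, followed by the gate rows of $X_0$. It is triangular up to permutations, with diagonal entries $\pm1$. Each entry of $\Lambda^{-1}$ is zero or, up to sign, the product of the weights along one directed path. Hence $\|\Lambda^{-1}\|_2\le n$. Listing the outputs first, we have
$$X_0\Lambda^{-1}=\begin{pmatrix}Z&\eta Z'\\0&I\end{pmatrix}\begin{pmatrix}\eta I&0\\0&I\end{pmatrix},\qquad Z'=O^*(1).$$
The first factor has the same range as $X_0$. It differs by $O^*(\eta)$ from $\operatorname{diag}(Z,I)$, whose smallest singular value is at least $1/n$. Both claims follow. ∎

### 3.2 Proof of Theorem 1.3

#### 3.2.1 Estimating $\|Y^\top Y-X^\top X-sI\|_2$

We show by induction that $\|A\|_2\le1.013\mu^2$ throughout, that no pivot fails, and that each error in Lemma 3.1 satisfies
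$$\|E\|_2\le3.1\,\mathbf u\sqrt{|D|}\,\mu^2.\tag{5}$$

By (5), $|z^\top Ez|\le3.1\mathbf u\mu^2\sqrt{|D|}\sum_{j\in D}z_j^2$ for every vector $z$. The error of line 2 is diagonal, with norm at most $1.013\mathbf u\mu^2$. By the definition of $\omega$, the sum $\bar E$ of all errors made so far satisfies
$$\|\bar E\|_2\le3.1\,\omega\mathbf u\mu^2\le0.3s,\qquad\text{where } s\le0.01\mu^2.$$
In lines 1 and 2 this gives the bound on $\|A\|_2$. Lemma 3.1 then gives (5) for the next step of line 1.

In line 3 we have
$$A^{(l)}+\sum_{j\le l}y_jy_j^\top=X^\top X+sI+\bar E.$$
The right side is positive definite, with norm at most $1.013\mu^2$. The trailing block of $A^{(l)}$ is its exact Schur complement, so it has the same two properties. In particular, the next pivot is positive.

A positive semidefinite $A$ satisfies $\|Ae_j\|_2^2\le\|A\|_2a_{jj}$. Hence $\|y_{l+1}\|_2^2\le(1+\mathbf u)^4\|A^{(l)}\|_2\le1.002\|A^{(l)}\|_2$. Since $1.013(1+2.001\cdot1.002)<3.1$, Lemma 3.1 gives (5) for the next step. This completes the induction and proves (1).

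#### 3.2.2 Estimating $\|WY-X\|_F$ and $\kappa_2(W)$

Put $n_0=\min(n,\omega)$ and $\Delta X=WY-X$. The column $W_j$ is obtained from the column $X_j$ in at most $n_0$ steps, the last being the division by $y_{jj}$. Each step removes a term $W_ly_{lj}$ from a running remainder, and the final remainder is zero. Let $e_j$ be the sum of the norms of the errors of these steps.

Each remainder differs by at most $e_j$ from the sum of the terms not yet removed. Its norm is therefore at most $\|W\|_2\|Y\|_2+e_j$. The error of a step is at most $\mathbf u$ times the sum of the norms of the new remainder and the removed term. Thus $e_j\le n_0\mathbf u(2\|W\|_2\|Y\|_2+e_j)$. Using $\|Y\|_2\le1.007\mu$, $n_0^2\le n\omega$ and $2n^2\mathbf u\le\nu$, we get
$$\|\Delta X\|_F\le2.02\,n_0\sqrt n\,\mathbf u\mu\|W\|_2\le1.43\sqrt{\omega\mathbf u\nu}\,\mu\|W\|_2.\tag{6}$$

Write $\sigma=\sigma_{\min}(X)$. By (1),
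$$X^\top X+0.7sI\preceq Y^\top Y\preceq X^\top X+1.3sI.$$
So $\|Y^{-1}\|_2\le(0.7s)^{-1/2}$, and the singular values of $XY^{-1}$ lie between $(1+1.3s/\sigma^2)^{-1/2}$ and $1$. By (6), $\|\Delta XY^{-1}\|_2\le0.046\|W\|_2$, whence $\|W\|_2\le1.05$. This proves the residual bound.

By (2) and (6), $\|\Delta X\|_2\le0.026\sigma$. Hence $\|(X+\Delta X)z\|_2/\|Xz\|_2\in[0.974,1.026]$ for all $z\ne0$, and
$$\kappa_2(W)\le1.06\sqrt{1+1.3s/\sigma^2}.$$
Using (2) again, $64\nu\kappa_2(W)^2\le72(1/128+14.3/3600)<1$. Lemma 2.2 completes the proof. ∎

### 3.3 Proof of Theorem 1.4

Apply Lemma 2.3 to the graph that joins two block columns when they share a row, taking $b=1$ for a general pattern. Its treewidth is at most $w$ and its degrees are at most $(d/b)^2$. We obtain a forest of bags, each with at most $\beta=9d^2(w+1)$ columns. Root the forest and order the columns bag by bag, children before parents, keeping blocks together.

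Let $l$ lie in a bag $B$. The interior of a path defining $J_l$ cannot meet the parent of $B$, so it stays in $B$ and its descendants. Hence $J_l$ lies in $B$ and its parent, and $|J_l|\le2\beta$. If $j\in J_l$ lies in the parent, then $j$ has a neighbor in $B$.

A column has at most $d(d-1)$ neighbors, so it belongs to at most $d^2\beta$ of the sets $J_l$. Therefore
$$\omega\le1+d^{3/2}+d^2\beta\sqrt{2\beta}\le41d^5(w+1)^{3/2}.$$
The same count gives $\omega_0\le1+d+d^2\beta\le11d^4(w+1)$, as stated in Theorem 1.7. ∎

### 3.4 Proof of Theorem 1.5

Let $K\ge3$ be an integer constant, fixed at the end. The letter $C$ denotes absolute constants that do not depend on $K$. For a power of two $q\ge2$, put
$$M=Kq,\qquad p=2q+M,\qquad \zeta=p^{-1/2},\qquad \eta=\mathbf u^{1/10},$$
$$\lambda=\frac{M\mathbf u}{5\sqrt q},\qquad\theta^2=(2q+1)\lambda,\qquad\varepsilon^2=\frac{\theta^2}{1-\zeta^2}.$$
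Then
$$\varepsilon^2-\theta^2=\frac{\theta^2}{p-1}\le\sqrt q\,\mathbf u.\tag{7}$$
We take $C_0$ so large that every term $O^*(\eta)$ below has norm at most $1/(100n)$.

#### 3.4.1 Construction of $X$

Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix of order $q$, with entries $\pm q^{-1/2}$. Let $Z$ be the direct sum of the following blocks, with rows named as indicated.

1. The $3q\times q$ matrix $(I\ \ H\ \ I)^\top$. Its first $2q$ rows are called $\alpha_1,\dots,\alpha_{2q}$.
2. For each $f=1,\dots,p$, the single column $\zeta e_{\beta_f}-\sqrt{1-\zeta^2}\,e_{\gamma_f}$, on rows $\beta_f,\gamma_f$.
3. The matrix with columns $e_{\delta_f}-e_{\delta_{f+1}}$, $1\le f<p$, on rows $\delta_1,\dots,\delta_p$.

We have $\sigma_{\min}(Z)\ge1/p$. By the fast Hadamard transform, $Z$ is computed by a circuit with $O(q\log q+p)$ vertices and one component for each block. List its outputs in pairs: first $(\gamma_f,\delta_f)$ for $f\le p$, then $(\alpha_i,\beta_i)$ for $i\le2q$, and then the remaining $q+M$ outputs in any way.

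Take $q$ as large as Lemma 3.2 permits. Then $q\ge w_0/\operatorname{polylog}w_0$ and $p\le n$. Place the circuit in $\mathcal P$ by that lemma, and fill its columns with the matrix $X_0$ of Lemma 3.3. We add two groups of columns.

- For $f\le p$, the *feeder* $c_f$ is the second column of the block $v_f$. It holds $e_{\gamma_f}+g_fe_{\delta_f}$, where $g_f=1$ for $f\le2q$ and $g_f=\sqrt{(2q+1)/M}$ otherwise.
- For $i\le2q$, the *twins* $t_i,t_i'$ are the last two columns of the block $v_{p+i}$. They hold $\frac54e_{\alpha_i}+\varepsilon e_{\beta_i}$ and $\frac54e_{\alpha_i}$.

All other entries are zero. Call this matrix $X_*$, and let $X=fl(X_*)$. It has pattern $\mathcal P$. It has at most three nonzeros in each row and column, each of modulus at most $5/4$, so $\|X\|_2\le15/4$. This gives the stated condition number of $\binom X{\tau I}$.

Since the ordering is admissible, the circuit columns come first, then $c_1,\dots,c_p$, and then the twins. The zero columns of $X$ do not interact with the others, and we ignore their steps.

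Let $0\le s\le q^{3/2}\mathbf u$, which covers (4) for large $C_0$. Suppose, for a contradiction, that Algorithm 1 does not break down on $X$, or on $\binom X{\tau I}$ with $\tau^2\le\mathbf u$. In either case $A^{(0)}=X_*^\top X_*+O^*(\mathbf u)$. Taking traces in Lemma 2.1 gives $Y=O^*(1)$. Applying that lemma to each trailing matrix then gives
$$A^{(l)}=\sum_{j>l}y_jy_j^\top+O^*(\mathbf u),\qquad\|Y\|_2^2\le16,\qquad\|A^{(l)}\|_2\le16.\tag{8}$$

Put $\xi_i=1$ for $i\le q$ and $\xi_i=-1$ for $q<i\le2q$. We follow the quantity
$$\Phi=x^\top Ax,\qquad x=\sum_{i=1}^{2q}\xi_i(e_{t_i}-e_{t_i'}),$$
through the factorization.

#### 3.4.2 Eliminating the circuit columns

Let $S$ be the computed trailing matrix after the last circuit column. By (8), it is the exact Schur complement of a matrix $X_*^\top X_*+O^*(\mathbf u)$. By Lemma 3.3, the inverse of the eliminated block is $O^*(\eta^{-2})$. Hence
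$$S=X_1^\top\Pi X_1+O^*(\mathbf u\eta^{-4})=X_1^\top\Pi X_1+O^*(\eta\sqrt{\mathbf u}),$$
where $X_1$ consists of the feeder and twin columns of $X_*$.

The projector $\Pi$ is exactly block diagonal over the components of the circuit. The orthogonal complements of the ranges of blocks 2 and 3 are spanned by the unit vectors $\sqrt{1-\zeta^2}\,e_{\beta_f}+\zeta e_{\gamma_f}$ and $\zeta\sum_fe_{\delta_f}$. Since $\varepsilon=O^*(\sqrt{\mathbf u})$, Lemma 3.3 gives
$$S_{cc}=\zeta^2(I+gg^\top)+O^*(\eta),\qquad S_{ct}=\zeta\theta\begin{pmatrix}I_{2q}\\0\end{pmatrix}+O^*(\eta\sqrt{\mathbf u}),\tag{9}$$
$$S_{tt},\ S_{tt'}=\frac{25}{48}\begin{pmatrix}2I&-H\\-H&2I\end{pmatrix}+O^*(\eta).\tag{10}$$
The subscripts $c,t,t'$ denote the groups $(c_f)$, $(t_i)$ and $(t_i')$.

These estimates are too coarse to bound $\Phi$. For that we use an exact symmetry of the rounded computation.

The row of $Y$ belonging to a circuit column can be nonzero only in columns of the same component, and in feeders or twins that share a row with that component. For a pivot $l$ in the Hadamard component, the entries $(l,t_i)$ and $(l,t_i')$ of $A$ start equal and, by induction, receive the same updates. So $y_{l,t_i}=y_{l,t_i'}$ exactly, and this row of $Y$ vanishes on the feeders. For a pivot in any other component, the row of $Y$ vanishes on all $t_i'$ and on all but at most one $t_i$.

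It follows that $S_{ct'}=0$. It also follows that, for $i\ne j$, the four entries of $S$ in rows $t_i,t_i'$ and columns $t_j,t_j'$ are equal. They cancel in $\Phi$.

Now fix $i$, and let $a$ and $\bar a$ be the current entries $(t_i,t_i')$ and $(t_i,t_i)$. Initially $a=25/16$ and $\bar a\le a+\Delta$, where $\Delta$ is a multiple of $4\mathbf u$ with $0\le\Delta\le s+\varepsilon^2+C\mathbf u$. The entry $a$ never increases, and by (10) it ends above $1$.

A pivot in the Hadamard component subtracts the same number $\pi\ge0$ from both entries. By monotonicity and (R2),
$$fl(\bar a-\pi)\le fl(a-\pi+\Delta)=fl(a-\pi)+\Delta.$$
Any other pivot leaves $a$ unchanged and does not increase $\bar a$. Thus $\bar a\le a+\Delta$ persists, however many circuit columns there are.

The same argument applies to the entry $(t_i',t_i')$, with $\Delta\le s+C\mathbf u$. Summing over $i$ and using (7), we find that after the circuit columns
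$$\Phi\le2q(2s+\varepsilon^2+C\mathbf u)\le2q\theta^2+Cq^{5/2}\mathbf u.\tag{11}$$

#### 3.4.3 Eliminating the feeders

Since $S_{ct'}=0$, the feeder rows of $Y$ vanish on all $t_i'$. Among the entries that enter $\Phi$, only the entries $(t_i,t_j)$ can now change.

Let $\psi_f\in\mathbb R^{2q}$ hold the entries of $Y$ in row $c_f$ and columns $t_1,\dots,t_{2q}$. By (8),
$$Y_{cc}^\top Y_{cc}=S_{cc}+O^*(\mathbf u),\qquad Y_{cc}^\top Y_{ct}=S_{ct}+O^*(\mathbf u).$$
As $Y_{cc}$ is triangular, these identities also hold for the first $2q+j$ feeders, where $0\le j\le M$. Let $\tilde g$ consist of the first $2q+j$ entries of $g$. By (9), the sum of $\psi_f\psi_f^\top$ over these feeders is the leading $2q\times2q$ block of $\theta^2(I+\tilde g\tilde g^\top)^{-1}$, up to $O^*(\eta\mathbf u)$. Since $1+\|\tilde g\|_2^2=(2q+1)(1+j/M)$, this gives
$$\sum_{f\le2q+j}\psi_f\psi_f^\top=\theta^2I-\frac{\lambda}{1+j/M}\mathbf 1\mathbf 1^\top+O^*(\eta\mathbf u),\tag{12}$$
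where $\mathbf 1$ is the vector of ones.

All these updates are $O^*(\mathbf u)$, so (10) remains valid throughout this stage. The entries $(t_i,t_j)$ thus fall into three classes:

- *diagonal* entries, which lie in $[1,2]$;
- *cross* entries, with $\xi_i\xi_j=-1$, whose moduli lie between $1/(2\sqrt q)$ and $1/\sqrt q$;
- $2q(q-1)$ *small* entries, with $i\ne j$ and $\xi_i\xi_j=1$, which are $O^*(\eta)$.

*The first $2q$ feeders.* We have $\mathbf 1^\top\xi=0$. By (12) with $j=0$, these updates lower $\Phi$ by $2q\theta^2+O^*(\eta\mathbf u)$, apart from rounding. The rounding errors of one step change $\Phi$ by at most $(4q^{3/2}+4q)\mathbf u+O^*(\mathbf u^2)$. By (11), we then have
$$\Phi\le Cq^{5/2}\mathbf u.$$

*The last $M$ feeders.* Taking differences in (12), every entry of $\psi_f\psi_f^\top$ has modulus at most
$$\frac\lambda M+O^*(\eta\mathbf u)=\frac{\mathbf u}{5\sqrt q}+O^*(\eta\mathbf u).$$
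Even after rounding, this is less than $\mathbf u/(4\sqrt q)$. By (R1), the cross entries do not change at all. The diagonal entries do not increase.

On a small entry, each rounding error is $O^*(\eta\mathbf u)$. By (12), the $M$ steps therefore lower it by $\lambda/2+O^*(\eta\mathbf u)$ in total. So after the last feeder
$$\Phi\le Cq^{5/2}\mathbf u-q(q-1)\lambda\le\Big(C-\frac K{10}\Big)q^{5/2}\mathbf u.\tag{13}$$

#### 3.4.4 Eliminating the twins

Only $4q$ columns remain. Their steps reduce the current $A$ to zero, so
$$A=\sum_ly_ly_l^\top-\sum_lE_l,$$
where both sums run over these steps. By Lemma 3.1 and (8), each error satisfies $\|E_l\|_2\le C\sqrt q\,\mathbf u$. Since $\|x\|_2^2=4q$, the value of $\Phi$ after the last feeder satisfies
$$\Phi\ge-Cq^{5/2}\mathbf u.$$
The constants here and in (13) do not depend on $K$. For a large enough absolute constant $K$, the two bounds contradict each other. Hence Algorithm 1 breaks down. ∎

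**Remark 2.** For this $X$, the errors of lines 1 and 2 have norm $O(\mathbf u)$. Take $s$ close to $q^{3/2}\mathbf u$, with $q$ large. Then $A^{(0)}$ is a positive definite floating-point matrix, with a bounded number of nonzeros per row and condition number $O(q^{-3/2}\mathbf u^{-1})$, on which line 3 fails. Expander patterns give $q\ge n/\operatorname{polylog}n$. So the exponent $3/2$ in Wilkinson's condition cannot be lowered even for such sparse matrices.

### 3.5 Proof of Theorem 1.7

For a symmetric $A$, let $\langle A\rangle$ have diagonal entries $a_{jj}$ and off-diagonal entries $-|a_{ij}|$. Let $n_j\le\omega_0$ count the steps so far that involve the index $j$, including line 2. We claim that after line 2, and after every step of line 3,
$$z^\top\langle A\rangle z\ge\sum_j(s-15n_j\mathbf u\mu^2)z_j^2\tag{14}$$
for all $z\ge0$ supported on the indices not yet eliminated. The coefficients are positive, so (14) excludes breakdown.

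A row $x_i$ with at most two nonzeros has $z^\top\langle x_ix_i^\top\rangle z\ge0$. Hence $z^\top\langle X^\top X\rangle z\ge0$. As in Section 3.2.1, $\|A\|_2\le1.02\mu^2$ in lines 1 and 2, and each error $E$ there has $\|\,|E|\,\|_2\le4\mathbf u\mu^2$. This proves (14) after line 2.

Assume (14) before step $l$. Then the trailing matrix is positive definite. Its diagonal entries are at most $1.02\mu^2$, since line 3 never increases them. For $z\ge0$, (14) gives $z^\top|A|z\le2\sum_ja_{jj}z_j^2$, so $\|\,|A|\,\|_2\le2.04\mu^2$.

Let $S$ be the exact Schur complement of the pivot $a_{ll}$. Extend a vector $z\ge0$ on the remaining indices to $\tilde z$ by $\tilde z_l=\sum_{j>l}|a_{lj}|z_j/a_{ll}$. Then
$$z^\top\langle S\rangle z\ge z^\top\langle A\rangle z-a_{ll}\tilde z_l^2=\tilde z^\top\langle A\rangle\tilde z,$$
so $S$ inherits (14).

The computed trailing matrix differs from $S$ only on $J_l\times J_l$. There the difference is bounded entrywise by
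$$\mathbf u|A|+6.1\,\mathbf u\,|Ae_l||Ae_l|^\top/a_{ll}.$$
This matrix has norm at most $7.1\cdot2.04\,\mathbf u\mu^2<15\mathbf u\mu^2$, so (14) holds after the step. The bound on $\omega_0$ was proved in Section 3.3. ∎

## 4 Conclusions

For block patterns with a bounded number of nonzeros per row and column, and under (3), the smallest safe shift of Algorithm 1 over admissible orderings is $w^{3/2}\mathbf u\|X\|_2^2$ up to a polylogarithmic factor in $w$. Treewidth, which governs the cost of sparse elimination, thus also governs the shift for these patterns. For patterns with two nonzeros per row and bounded column counts, a shift linear in $w$ is enough.

Two questions remain open: whether the polylogarithmic factor can be removed, and which patterns without blocks attain the exponent $3/2$.
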